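# Stable Sampling and Label Complexity on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling theoretic view of graph-based semi-supervised learning identifies the number of labels needed to learn a signal of bandwidth $\theta$ with the number $\mathcal N(\theta)$ of Laplacian eigenvalues up to $\theta$. This identification applies only to exactly bandlimited signals. For other signals, known guarantees either multiply the error by $\mathcal N(\theta)$ or multiply the number of labels by a constant, and for general subspaces such a loss is unavoidable. We show that graphs behave better. On every weighted graph, $\mathcal N(C_1\theta)$ suitably randomized labels recover every signal with mean squared error at most $C_2$ times its energy above $\theta$, where $C_1$ and $C_2$ are absolute constants. In particular, exactly $k$ labels suffice whenever $\lambda_{k+1}>C_1\lambda_k$. We also determine, for every graph and every budget $m$, the smallest achievable error per unit of the Laplacian regularizer. Up to an absolute constant, it equals $\max_{N>m}(N-m)/(\lambda_1+\dots+\lambda_N)$, so $m$ labels are as informative as $m$ arbitrary linear measurements. Both results give bounds on the label complexity of class indicators at any error tolerance. They follow from a decomposition of an arbitrary graph into clusters, which need one label each, and a remainder whose eigenvalue count grows fast enough to pay for oversampling.

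## I. Introduction

Graph-based semi-supervised learning predicts the labels of many data points from the labels of a few. The unlabeled data enter through a similarity graph, on which the label function $f$ is assumed to be smooth. Smoothness is usually expressed through the graph Laplacian $L$, either by asking that $f^TLf$ be small [2] or by asking that $f$ be close to the span of the first few eigenvectors [3].

Graph sampling theory [4]–[6] turns this assumption into a count. A signal spanned by $k$ eigenvectors is determined by its values at $k$ well-chosen vertices. On this basis, Anis, El Gamal, Avestimehr and Ortega [1] measure the label complexity of a class indicator by the number of eigenvalues below its bandwidth, and they relate estimates of that bandwidth to the geometry of the data. They leave open what happens when some prediction error is tolerated.

That case is essential, since an arbitrarily small perturbation can raise the bandwidth of a signal to the top of the spectrum. It is also the case in which the counting argument breaks down. There are graphs on which every method that uses $k$ labels magnifies the out-of-band energy by a factor $k+1$. The known remedy is to spend a constant multiple of $k$ labels [8]–[10]. With a fixed budget, this means giving up a constant fraction of the eigenvectors, which for clustered data amounts to giving up whole clusters. We therefore ask:

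- Does the eigenvalue count still govern the number of labels when the signal is only approximately bandlimited?
- What is the smallest error achievable on a given graph with a given number of labels?
- What property distinguishes graph Fourier bases from other orthonormal bases?

We answer these questions for all weighted graphs, with no generative model and no asymptotics. The contributions are as follows.

- *A stable sampling theorem.* Sampling at the eigenvalue count of a constant multiple of the bandwidth is always stable. This holds even if the wider band contains no additional eigenvalue.
- *A formula for label complexity.* The optimal trade-off between labels and error is determined by the spectrum alone, up to an absolute factor in the error and with no loss in the number of labels.
- *A link with the cluster assumption.* Wherever the eigenvalue count fails to grow, the graph must contain clusters. The constants in this statement do not depend on the number of clusters.

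Section II introduces the setting and Section III reviews earlier work. Section IV states the results and Section V proves them. Section VI tests the hypotheses on explicit examples, and Section VII discusses what remains open.

## II. Preliminaries

### A. Graph model

The graph has vertices $1,\dots,n$ and arbitrary symmetric weights $W_{xy}\ge0$. Its Laplacian is $L=D-W$, where $D$ is the degree matrix. This includes the similarity graphs of [1], whose factor $1/n$ can be absorbed in the weights. The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_n$, and $\mathcal N_L(\theta)$ counts those that are at most $\theta$.

For a set $A$, we write $1_A$ for its indicator and $f_A$ for the restriction of $f$ to $A$. For a matrix $B$, the rows in $A$ form $B_A$, and the principal submatrix is $B_{AA}$. Restrictions are extended by zero when convenient. Unmarked norms are Euclidean norms or the corresponding operator norms.

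### B. Bandwidth and sampling schemes

Let $PW_\theta$ be the span of the eigenvectors with eigenvalue at most $\theta$, and let $P_\theta$ be the orthogonal projector onto it. The bandwidth estimate of order $s$ studied in [1], [6] is
$$\omega_s(f)=\left(f^TL^sf/f^Tf\right)^{1/s}.$$
Expanding $f$ in eigenvectors gives
$$\|f-P_\theta f\|^2\le(\omega_s(f)/\theta)^s\,\|f\|^2.\tag{1}$$

A *sampling scheme with $m$ labels* is a random $n\times n$ matrix $T$ with at most $m$ nonzero columns. These columns are the vertices to be labeled, and $Tf$ is the prediction. The distribution of $T$ may depend on the graph but not on $f$.

We use the following result of Chkifa and Dolbeault.

**Lemma 1.** *Let $\mathcal U\subseteq\mathbb R^n$ be a subspace of dimension at most $q$, and let $0<\delta\le1$. There is a scheme with $\lfloor(1+\delta)q\rfloor$ labels, generated in polynomial time, such that for all $f$*
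$$\mathbb E\|f-Tf\|^2\le17\,\delta^{-2}\operatorname{dist}(f,\mathcal U)^2.$$

*Proof.* Let $d=\dim\mathcal U$. For $m\ge d\ge2$, [8, Theorem 1.1, eq. (2), with $\kappa=0$] gives a weighted least-squares scheme with $m$ labels and factor $1+(1-r^{-1/2})^{-2}$, where $r=m/(d-1)$. For $m=\lfloor(1+\delta)q\rfloor$ we have $r\ge1+\delta$, so $1-r^{-1/2}\ge\delta/4$.

If $\mathcal U$ is spanned by one unit vector $u$, draw $x$ with probability $u(x)^2$ and predict $f(x)u/u(x)$. This has factor at most 2. If $d=0$, take $T=0$. ∎

### C. Heat kernel energy and clusters

For $\tau>0$, let $R=e^{-\tau L}$ and $M=I-R$. The matrix $R$ is symmetric, has nonnegative entries and unit row sums, and satisfies $0\preceq R\preceq I$. Define
$$\mathcal E(f)=f^TMf=\tfrac12\sum_{x,y}R_{xy}\,(f(x)-f(y))^2.$$
Then
$$\|Mf\|^2\le\mathcal E(f)\le\min\{\|f\|^2,\ \tau f^TLf\}.\tag{2}$$
For a vector-valued signal, $\mathcal E$ is the sum of the energies of its coordinates. Let $\mathcal E_A$ denote the same sum restricted to $x,y\in A$.

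**Definition 1.** A nonempty set $A$ is a *cluster* at time $\tau$ if

- (C1) $\mathcal E(1_A)\le|A|/50$, and
- (C2) $\sum_{x\in A}(f(x)-\bar f_A)^2\le4\,\mathcal E_A(f)$ for all $f$, where $\bar f_A$ is the mean of $f$ on $A$.

In words, heat rarely leaves $A$ by time $\tau$, and it mixes inside $A$.

### D. Focus of this paper

We seek bounds whose constants do not depend on the number of vertices, the number of labels, the degrees or the dimension of the data. Lemma 1 provides such a bound when there are spare labels. Our concern is the case in which there are few or none.

## III. Related work and connections

Table I compares the available guarantees.

**Table I.** Guarantees for approximately bandlimited signals, with $k=\mathcal N_L(\theta)$. The last column is the resulting error per unit of $f^TLf$ for a budget of $m$ labels.

| Work | Labels | Factor on out-of-band energy | Error with $m$ labels |
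|---|---|---|---|
| Anis et al. [1] | $k$ | no bound | no bound |
| Dereziński and Warmuth [7] | $k$ | $k+1$ | $(m+1)/\lambda_{m+1}$ |
| Chkifa and Dolbeault [8] | $(1+\delta)k$ | $O(\delta^{-2})$ | $O(\delta^{-2}/\lambda_{\lfloor m/(1+\delta)\rfloor+1})$ |
| This work | $\mathcal N_L(C_1\theta)$ | $O(1)$ | $\Theta\big(\max_{N>m}\frac{N-m}{\lambda_1+\dots+\lambda_N}\big)$ |

### A. Sampling in general subspaces

The bounds of [7] and [8] hold for every subspace, as do the earlier results with $O(k)$ labels of Chen and Price [9] and of Dolbeault and Cohen [10]. They cannot yield our theorems, which are false for general positive semidefinite matrices (Section VI). The spectral expression in Table I goes back to Novak's work [11] on randomized methods that may use arbitrary linear measurements. Our contribution is to attain it with vertex labels.

Goreinov, Tyrtyshnikov and Zamarashkin [12] conjectured that every real $n\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose inverse has norm at most $\sqrt n$. The case $k=2$ was recently proved [13]. We obtain this bound, up to a constant, for Laplacian eigenspaces followed by a sufficiently large constant gap.

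### B. Sampling on graphs

Sampling sets that optimize a stability criterion are studied in [5], [6]. Independent sampling of $O(k\log k)$ vertices is analyzed in [14]. Another line of work [15]–[17] selects a fixed set of labels that controls the mistakes of all labelings at once through their cuts. We allow the set to be random, and Section VI shows that this is necessary for a spectral answer.

### C. Spectral partitioning

Our decomposition is related to the higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan [18] and to the expander partitions of [19]. Those results give up a fraction of the clusters or have constants that grow with $k$, and either loss would be fatal here.

We borrow from [18] the localization of a spectral embedding to cones. Tensoring of embeddings is a familiar device from [20]. Determinants under partition constraints, which appear in Lemma 3, were studied in [21].

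## IV. Main results and discussion

### A. Stability of bandlimited reconstruction

**Theorem 1.** *There are absolute constants $C_1,C_2$ with the following property. For every weighted graph and every $\theta>0$, there is a sampling scheme with $\mathcal N_L(C_1\theta)$ labels and range in $PW_\theta$ such that*
$$\mathbb E\|f-Tf\|^2\le C_2\,\|f-P_\theta f\|^2\qquad\text{for all }f\in\mathbb R^n.\tag{3}$$

A scheme satisfying (3) reproduces $PW_\theta$ exactly, so it needs at least $\mathcal N_L(\theta)$ labels. The label complexity of stable reconstruction therefore lies between $\mathcal N_L(\theta)$ and $\mathcal N_L(C_1\theta)$.

When the second count exceeds the first by a constant factor, as on a large grid, Theorem 1 follows from Lemma 1. The theorem says that the same conclusion holds when the two counts are close or equal.

For noisy labels, a fixed sampling set suffices.

**Corollary 1.** *Let the columns of $U$ be an orthonormal basis of $PW_\theta$. There is a set $S$ of at most $\mathcal N_L(C_1\theta)$ vertices such that $U_S$ has full column rank and its pseudoinverse satisfies $\|U_S^+\|_F^2\le C_2n$. In particular, if $\lambda_{k+1}>C_1\lambda_k$, the matrix of the first $k$ eigenvectors has a $k\times k$ submatrix whose inverse has norm at most $\sqrt{C_2n}$.*

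*Proof.* Let $k=\dim PW_\theta$. Almost surely $T$ is a projection onto $PW_\theta$, so $\|I-T\|_F^2=n-2k+\|T\|_F^2$. Summing (3) over the standard basis gives $\mathbb E\|I-T\|_F^2\le C_2(n-k)$. Hence some realization has $\|T\|_F^2\le C_2n$. If $S$ indexes its nonzero columns, the corresponding columns of $U^TT$ form a left inverse of $U_S$. The pseudoinverse is the left inverse of least Frobenius norm. ∎

### B. Label complexity

Let $e_m$ be the infimum of all $\gamma$ for which some procedure that reads at most $m$ labels outputs $\hat f$ with
$$\mathbb E\|f-\hat f\|^2\le\gamma\,f^TLf\qquad\text{for all }f\in\mathbb R^n.$$
The procedure may be randomized, adaptive and nonlinear. Put
$$\gamma_m=\max_{m<N\le n}\ \frac{N-m}{\lambda_1+\dots+\lambda_N}.$$

**Theorem 2.** *There is an absolute constant $C_3$ such that, for every weighted graph and every $m<n$ with $\lambda_{m+1}>0$,*
$$\gamma_m\le e_m\le C_3\,\gamma_m.$$
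*The upper bound is achieved by a sampling scheme that can be generated in polynomial time. The lower bound holds even for procedures that may take $m$ arbitrary linear measurements.*

Running times here count real arithmetic operations and exact eigendecompositions. By Theorem 2, adaptivity, nonlinear decoding and direct access to Fourier coefficients together gain at most a constant factor on any graph.

For a class indicator $f\in\{0,1\}^n$, we threshold the prediction at $1/2$. The number of mistakes is then at most $4\|f-Tf\|^2$. Using $\gamma_m\le1/\lambda_{m+1}$, and using (1) with $\theta=2\omega$, we obtain the following.

**Corollary 2.** *On every weighted graph:*

1. *With $m$ labels, every class indicator can be predicted with at most $4C_3\,\mathrm{Cut}(f)/\lambda_{m+1}$ expected mistakes, where $\mathrm{Cut}(f)=f^TLf$.*
2. *For every $\omega>0$, there is a scheme with $\mathcal N_L(2C_1\omega)$ labels that predicts every class indicator satisfying $\omega_s(f)\le\omega$ with an expected fraction of mistakes at most $4C_2\,2^{-s}$.*

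The second part gives an operational meaning to the finite-order estimates of [1]. An estimate of order $s=O(\log(1/\epsilon))$ controls the label complexity at tolerance $\epsilon$. An estimate of order $O(\log n)$ controls perfect prediction with high probability. The exact bandwidth is never needed.

### C. Connection with the cluster assumption

Throughout the rest of the paper, $\eta=10^{-8}$.

**Theorem 3.** *For every weighted graph and every $\tau>0$, the vertices can be partitioned, in polynomial time, into $t\ge0$ clusters $A_1,\dots,A_t$ and a possibly empty remainder $Z$ such that*
$$t+(1+\eta)\,q\le\mathcal N_L(3/\tau),\tag{4}$$
*where $q$ is the number of eigenvalues of $R_{ZZ}$ in $[1-\eta,1]$.*

Inequality (4) is the label budget. It provides one label for each cluster, and enough further labels to apply Lemma 1 to the $q$ slow modes of the remainder.

**Remark 1.** Suppose $\lambda_{k+1}>C_1\lambda_k>0$, and take $\tau=3/(C_1\lambda_k)$. The proof of Theorem 1 shows that $k\le t+q$. Together with (4), this forces $q=0$ and $t=k$. Thus an eigengap of a fixed absolute size certifies $k$ clusters, for every $k$.

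## V. Proofs

We first show how to find one cluster, and we obtain Theorem 3 by iteration. We then construct the schemes of Theorems 1 and 2.

### A. Finding a cluster

**Lemma 2.** *Let $Z$ be a set of vertices. Let $q$ and $q'$ be the numbers of eigenvalues of $R_{ZZ}$ in $[1-\eta,1]$ and in $[0.1,1]$, respectively. If $q'<(1+\eta)q$, then $Z$ contains a cluster, and one can be found in polynomial time.*

*Proof.* The hypothesis implies $q\ge1$. Let $Q\preceq Q'$ be the two spectral projectors of $R_{ZZ}$, extended by zero, so that $\operatorname{tr}(Q'-Q)<\eta q$. Let $u_x$ be column $x$ of $Q$. Then
$$\langle u_x,u_y\rangle=Q_{xy},\qquad\sum_yQ_{xy}^2=\|u_x\|^2,\qquad\sum_x\|u_x\|^2=q,\qquad\mathcal E(u)=\operatorname{tr}(QM)\le\eta q.$$
Let $c_{xy}$ be the cosine of the angle between $u_x$ and $u_y$, with $c_{xy}=0$ if either vector vanishes.

*Step 1: correlated vertices have nearly parallel embeddings.* Put $\Psi(v)=v\otimes v/\|v\|$ and $\Psi(0)=0$. If $v$ and $v'$ have cosine $c$, then $1-c^2\le2(1-c)$ gives
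$$\|\Psi(v)-\Psi(v')\|^2=(\|v\|-\|v'\|)^2+2\|v\|\|v'\|(1-c^2)\le2\|v-v'\|^2.$$
The Gram matrix of the vectors $\Psi(u_x)$ is $K_{xy}=Q_{xy}c_{xy}$. It is supported on $Z\times Z$, and
$$\operatorname{tr}K=q,\qquad\operatorname{tr}(KM)=\mathcal E(\Psi\circ u)\le2\eta q.$$
Its entries are nonnegative and $\sum_yK_{xy}\|u_y\|=\|u_x\|$. The Schur test therefore gives $0\preceq K\preceq I$.

On signals supported in $Z$ we have $M_{ZZ}\succeq0.9(I-Q')$. Hence
$$\sum_{x,y}Q_{xy}^2(1-c_{xy})=\operatorname{tr}K(I-Q')+\operatorname{tr}K(Q'-Q)\le\tfrac{20}{9}\eta q+\eta q\le4\eta q.\tag{5}$$

*Step 2: localization to a cone.* Define
$$g_x(y)=\big(Q_{xy}-0.95\,\|u_x\|\|u_y\|\big)_+,\qquad\Gamma_x=\{y:c_{xy}>0.95\}.$$
The support of $g_x$ is $\Gamma_x\subseteq Z$, and $y\in\Gamma_x$ if and only if $x\in\Gamma_y$. From $\sum_yQ_{xy}^2=\|u_x\|^2$ we get
$$\|g_x\|^2\le\|u_x\|^2,\qquad\sum_{y\in\Gamma_x}\|u_y\|^2\le0.95^{-2}<1.109.\tag{6}$$

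We estimate three sums over $x$. First, by (5), the pairs with $c_{xy}\ge0.99$ contribute at least $(1-400\eta)q$ to $\sum Q_{xy}^2$. On these pairs $g_x(y)\ge0.04\,Q_{xy}\ge0$. Thus
$$\sum_x\|g_x\|^2\ge10^{-3}q.\tag{7}$$

Second, $g_x(y)-g_x(z)$ vanishes unless $x\in\Gamma_y\cup\Gamma_z$. Its absolute value is at most $|\langle u_x,u_y-u_z\rangle|+0.95\|u_x\|\|u_y-u_z\|$. By (6) and the triangle inequality,
$$\sum_x(g_x(y)-g_x(z))^2\le(1+\sqrt2)^2\|u_y-u_z\|^2,$$
and so
$$\sum_x\mathcal E(g_x)\le6\eta q.\tag{8}$$

Third, let $b_x=\sum_{y\in\Gamma_x}(Q'-Q)_{yy}\ge0$. Exchanging the order of summation and using (6) gives
$$\sum_xb_x\|g_x\|^2\le\sum_y(Q'-Q)_{yy}\sum_{x\in\Gamma_y}\|u_x\|^2\le2\eta q.\tag{9}$$

By (7)–(9), there is an $x$ for which $g=g_x$ is nonzero and
$$\mathcal E(g)/\|g\|^2+b_x\le8000\,\eta<10^{-4}.$$

*Step 3: rounding to a set.* The usual Cheeger argument, based on the Cauchy–Schwarz inequality, gives
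$$\int_0^\infty\mathcal E(1_{\{g^2>s\}})\,ds=\tfrac12\sum_{y,z}R_{yz}|g(y)^2-g(z)^2|\le\sqrt{2\mathcal E(g)}\,\|g\|<\|g\|^2/50.$$
Since $\int_0^\infty|\{g^2>s\}|\,ds=\|g\|^2$, some nonempty level set satisfies (C1). Delete vertices from it one at a time, for as long as it can be kept nonempty and (C1) can be preserved. Call the result $A\subseteq\Gamma_x$.

For $y\in A$, put $\ell(y)=\sum_{z\notin A}R_{yz}$. We claim that $\ell(y)\le0.51$. If $|A|=1$, this follows from (C1). Otherwise it follows from
$$\frac{|A|-1}{50}<\mathcal E(1_{A\setminus\{y\}})\le\frac{|A|}{50}+1-2\ell(y).$$

*Step 4: mixing inside the set.* By (6) and the choice of $x$, we have $\operatorname{tr}Q'_{AA}\le1.11$. Let $\phi=1_A/\sqrt{|A|}$, and let $f$ be a unit vector supported on $A$ and orthogonal to $\phi$. Since $R_{ZZ}\preceq0.1I+0.9Q'$,
$$\phi^TR\phi+f^TRf\le0.2+0.9\cdot1.11<1.2.$$
By (C1), $\phi^TR\phi\ge0.98$, so $\mathcal E(f)\ge0.78$. Therefore
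$$\mathcal E_A(f)=\mathcal E(f)-\sum_{y\in A}\ell(y)f(y)^2\ge0.78-0.51>\tfrac14.$$
This is (C2). Every step can be carried out in polynomial time. ∎

### B. Proof of Theorem 3

Start with $Z$ equal to the whole vertex set. While $q'<(1+\eta)q$, remove from $Z$ the cluster supplied by Lemma 2. The matrix $R$ is not changed during this process. After at most $n$ steps we have $q'\ge(1+\eta)q$. It remains to show that $t+q'\le\mathcal N_L(3/\tau)$.

Let $g=\sum_ia_i1_{A_i}$, and let $h$ lie in the range of $Q'$. Because the clusters are disjoint,
$$\mathcal E(g)\le2\sum_ia_i^2\,\mathcal E(1_{A_i})\le0.04\|g\|^2.$$
Because $g$ and $h$ have disjoint supports, $|g^TRh|=|g^TMh|\le0.2\|g\|\|h\|$. Thus
$$(g+h)^TR(g+h)\ge0.96\|g\|^2-0.4\|g\|\|h\|+0.1\|h\|^2\ge0.05\|g+h\|^2.$$
The vectors $g+h$ form a space of dimension $t+q'$, and $0.05>e^{-3}$. By the Courant–Fischer theorem, $R$ has at least $t+q'$ eigenvalues above $e^{-3}$. ∎

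From now on, $Y$ is the union of the clusters, $Q$ is the projector of rank $q$ for the final remainder $Z$, and $\Phi$ is the $n\times t$ matrix with columns $1_{A_i}/\sqrt{|A_i|}$. Summing (C2) over the clusters gives
$$\|f_Y-\Phi\Phi^Tf\|^2\le4\,\mathcal E(f).\tag{10}$$

### C. Interpolation with one label per cluster

Bandlimited signals are only approximately constant on clusters, whereas (3) requires them to be reproduced exactly. The next lemma closes this gap. A *transversal* is a set $S=\{x_1,\dots,x_t\}$ with $x_i\in A_i$.

**Lemma 3.** *Let $B=\Phi+F$, where $\Phi^TF=0$ and $\|F_Y\|\le1/2$. There is a random transversal $S$, with $B_S$ always invertible, such that*
$$\mathbb E\|B_S^{-1}r_S\|^2\le4\|r_Y\|^2\qquad\text{whenever }\Phi^Tr=0.$$

*Proof.* See the Appendix. ∎

### D. Proof of Theorem 1

Apply Theorem 3 with $\tau=\eta/(400\theta)$, and set $C_1=1200/\eta$, so that $3/\tau=C_1\theta$. By (2),
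$$\sqrt{\mathcal E(f)}\le\tfrac1{20}\sqrt\eta\,\|f\|\qquad(f\in PW_\theta).\tag{11}$$
Let $V_0=\{f\in PW_\theta:Qf=0\}$. This subspace has codimension at most $q$ in $PW_\theta$.

*Cluster means determine the signals in $V_0$.* For $f\in V_0$, the definition of $Q$ and (2) give
$$\sqrt\eta\,\|f_Z\|\le\sqrt{\mathcal E(f_Z)}\le\sqrt{\mathcal E(f)}+\|f_Y\|.$$
By (10), $\|f_Y\|\le\|\Phi^Tf\|+2\sqrt{\mathcal E(f)}$. Combining these with (11),
$$\|f\|\le\eta^{-1/2}\Big(2\|\Phi^Tf\|+5\sqrt{\mathcal E(f)}\Big)\le2\eta^{-1/2}\|\Phi^Tf\|+\tfrac14\|f\|.$$
Using (10) and (11) once more, we obtain, for $f\in V_0$,
$$\|f\|\le3\eta^{-1/2}\|\Phi^Tf\|,\qquad\|f_Y-\Phi\Phi^Tf\|\le0.3\,\|\Phi^Tf\|.\tag{12}$$
In particular $\Phi^T$ is injective on $V_0$, and so $\mathcal N_L(\theta)\le t+q$.

Define a linear map $B:\mathbb R^t\to\mathbb R^n$ by
$$B\Phi^Tf=f\quad(f\in V_0),\qquad Ba=\Phi a\quad(a\perp\Phi^TV_0).$$
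Then $\Phi^TB=I$. By (12), $F=B-\Phi$ satisfies the hypotheses of Lemma 3, and $\|B\|\le\kappa:=4\eta^{-1/2}$.

*First stage.* Draw $S$ from Lemma 3 and put $T_1f=BB_S^{-1}f_S$, with $T_1=0$ if $t=0$. This map fixes the range of $B$, which contains $V_0$.

For arbitrary $f$, let $r=f-B\Phi^Tf$. Then $\Phi^Tr=0$ and $\|r\|\le(1+\kappa)\|f\|$. Also $\|r_Y\|\le\frac32\|f\|$, because $r_Y=(f_Y-\Phi\Phi^Tf)-F_Y\Phi^Tf$. Since $f-T_1f=r-BB_S^{-1}r_S$, Lemma 3 yields
$$\big(\mathbb E\|f-T_1f\|^2\big)^{1/2}\le(1+\kappa)\|f\|+3\kappa\|f\|\le20\,\eta^{-1/2}\|f\|.\tag{13}$$

*Second stage.* Given $S$, the space $\mathcal U=(I-T_1)PW_\theta$ has dimension at most $q$. Let $T_2$ be the scheme of Lemma 1 for $\mathcal U$ with $\delta=\eta$, and put $T'=T_1+T_2(I-T_1)$. By (4), the number of nonzero columns of $T'$ is at most
$$t+\lfloor(1+\eta)q\rfloor\le\mathcal N_L(C_1\theta).$$
Since $I-T'=(I-T_2)(I-T_1)$ and $(I-T_1)P_\theta f\in\mathcal U$, Lemma 1 and (13) give
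$$\mathbb E\|f-T'f\|^2\le17\eta^{-2}\,\mathbb E\|(I-T_1)(f-P_\theta f)\|^2\le6800\,\eta^{-3}\|f-P_\theta f\|^2.$$
Finally, $T=P_\theta T'$ satisfies (3) with $C_2=1+6800\,\eta^{-3}$. ∎

### E. Proof of Theorem 2

*Lower bound.* Fix $N>m$, and let $f$ be a standard Gaussian vector in the span of the first $N$ eigenvectors. Then $\mathbb Ef^TLf=\lambda_1+\dots+\lambda_N$. Condition on the internal randomness of the procedure. After each adaptively chosen linear measurement, the conditional law of $f$ is Gaussian, and its covariance is a projector whose rank has dropped by at most one. The mean squared error after $m$ measurements is therefore at least $N-m$. Hence $e_m\ge\gamma_m$.

*Upper bound.* The budget may now be smaller than the number of clusters. We will leave some clusters unlabeled and let them copy a neighbor. Apply Theorem 3 with $\tau=16\gamma_m/\eta$.

*Step 1: the graph of clusters.* For $a\in\mathbb R^t$, let
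$$\tilde{\mathcal E}(a)=\min\{\mathcal E(g):g=a_i\text{ on }A_i\text{ for all }i\}.$$
Contracting vertices preserves the class of graph Laplacian forms. So does minimizing over the value at one vertex, an operation known as Kron reduction [22]. Hence
$$\tilde{\mathcal E}(a)=\sum_{i<j}\nu_{ij}(a_i-a_j)^2$$
for symmetric weights $\nu_{ij}\ge0$ with $\nu_{ii}=0$. Taking $g=1_{A_i}$ shows that $\sum_j\nu_{ij}\le|A_i|$. Put $\Delta=\sum_{i,j}\nu_{ij}/|A_i|$.

Let $\mu_j=1-e^{-\tau\lambda_j}$ be the eigenvalues of $M$. The minimizer $g$ can be chosen linear in $a$, and it satisfies $\|g\|^2\ge\sum_i|A_i|a_i^2$. By Courant–Fischer, for $j\le t$, the value $\mu_j$ is at most the $j$th eigenvalue of $\tilde{\mathcal E}$ relative to $\sum_i|A_i|a_i^2$. Those eigenvalues sum to $\Delta$, so
$$\mu_1+\dots+\mu_t\le\Delta.\tag{14}$$

*Step 2: the budget.* Let $N=\mathcal N_L(3/\tau)$. The definition of $\gamma_m$ gives $m\ge N-\gamma_m\sum_{j\le N}\lambda_j$, and this is trivially true if $N\le m$. For $j\le N$ we have $\tau\lambda_j\le3$, hence $\tau\lambda_j\le4\mu_j$ and $\gamma_m\lambda_j\le\eta\mu_j/4$. By (14), the bound $\mu_j\le1$ and (4),
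$$m\ge t-\tfrac\eta4\Delta+(1-\tfrac\eta4)(N-t)\ge t-\tfrac14\Delta+(1+\tfrac\eta2)q.$$
Since $m$ is an integer,
$$m\ge t-\lfloor\Delta/4\rfloor+\lfloor(1+\eta/2)q\rfloor.\tag{15}$$

*Step 3: prediction on the clusters.* Split $\{1,\dots,t\}$ into $J_0$ and $J_1$ so that the numbers
$$p_i=\sum_{j\in J_1}\nu_{ij}/|A_i|\in[0,1]\qquad(i\in J_0)$$
sum to at least $\Delta/4$. A uniformly random split achieves this on average, and the method of conditional expectations finds one that does.

Choose a random set $\mathcal D\subseteq J_0$ with $\Pr(i\in\mathcal D)=p_i$ and $|\mathcal D|\ge\lfloor\Delta/4\rfloor$. To do so, lay intervals of lengths $p_i$ end to end and select those that meet a uniformly shifted copy of the integers.

Independently draw $x_i$ uniformly from $A_i$. For $i\notin\mathcal D$, label $x_i$ and put $\hat a_i=f(x_i)$. For $i\in\mathcal D$, put $\hat a_i=f(x_j)$, where $j\in J_1$ is drawn with probability proportional to $\nu_{ij}$.

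Let $a_i$ and $v_i$ be the mean and variance of $f$ on $A_i$. By (10), $\sum_i|A_i|v_i\le4\mathcal E(f)$. Replacing $f$ by its mean on each cluster and using (2) and (10) shows that $\tilde{\mathcal E}(a)\le9\mathcal E(f)$. Cluster $i\in J_0$ copies cluster $j\in J_1$ with probability $\nu_{ij}/|A_i|$. Therefore
$$\mathbb E\sum_i|A_i|(\hat a_i-a_i)^2\le\sum_i|A_i|v_i+\sum_{i\in J_0,\,j\in J_1}\nu_{ij}\big((a_i-a_j)^2+v_j\big)\le17\,\mathcal E(f).$$
With $\tilde f=\sum_i\hat a_i1_{A_i}$, we conclude that
$$\mathbb E\|f_Y-\tilde f\|^2\le21\,\mathcal E(f).\tag{16}$$

*Step 4: prediction on the remainder.* Let $H$ be the matrix supported on $Z\times Z$ that vanishes on the range of $Q$ and inverts $M_{ZZ}$ on its orthogonal complement. Then $\|H\|\le1/\eta$ and $HMf_Z=f_Z-Qf$. Put $T_1f=\tilde f-HM\tilde f$. Substitution gives
$$f-T_1f=Qf+HMf+(I-HM)(f_Y-\tilde f).$$
By (2) and (16),
$$\mathbb E\operatorname{dist}(f-T_1f,\operatorname{range}Q)^2\le(1+2\sqrt{21})^2\eta^{-2}\mathcal E(f)\le104\,\eta^{-2}\mathcal E(f).$$

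Let $T_2$ be the scheme of Lemma 1 for the range of $Q$ with $\delta=\eta/2$, drawn independently, and put $T=T_1+T_2(I-T_1)$. By (15), $T$ uses at most $m$ labels. Moreover,
$$\mathbb E\|f-Tf\|^2\le68\cdot104\,\eta^{-4}\,\mathcal E(f)\le C_3\,\gamma_m\,f^TLf,$$
where $C_3=16\cdot68\cdot104\,\eta^{-5}$. All steps take polynomial time. ∎

## VI. Validation on explicit examples

The following examples show that the main features of the theorems cannot be removed.

*The wider band is necessary.* Consider the complete bipartite graph with two sides of size $p\ge2$, and let $n=2p$. Its eigenvalues are $0,p,\dots,p,2p$, and the top unit eigenvector $z$ has entries $\pm n^{-1/2}$. For $\theta=p$ and $1\le C<2$, we have $\mathcal N_L(C\theta)=n-1=:k$.

Let $f$ be a centered Gaussian vector with covariance $zz^T+a^2(I-zz^T)$. Then $\mathbb E\|f-P_\theta f\|^2=1$. The variance of any entry of $f$, given all the others, is
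$$\big(n^{-1}+a^{-2}(1-n^{-1})\big)^{-1},$$
which tends to $n$ as $a\to\infty$. Every procedure with $k$ labels therefore loses a factor of at least $k+1$. Thus Theorem 1 fails for every $C_1<2$.

*The graph structure is necessary.* Replace $L$ by the positive semidefinite matrix $zz^T$, which is not a graph Laplacian. The spectral formula gives $\gamma_{n-1}=1$, whereas the same Gaussian signal shows that $e_{n-1}\ge n$. The analogue of Theorem 1 also fails for small $\theta$. Our proofs exclude this example through the nonnegativity of the entries of $e^{-\tau L}$.

*Randomization is necessary.* On the complete graph, take one label and $\theta$ small, so that $PW_\theta$ consists of the constants. A deterministic rule that reads a vertex $x$ and reproduces constants must predict the all-ones vector for $f=1_{\{x\}}$. Its error is $n-1$, although the out-of-band energy is less than one.

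## VII. Discussions and future work

The eigenvalue counting function was proposed in [1] as a measure of label complexity for exactly bandlimited signals. We have shown that it keeps this meaning for approximately bandlimited signals on every graph, and that the optimal error for the Laplacian regularizer can be read from the spectrum. The underlying reason is that a graph with too few additional eigenvalues to pay for oversampling must contain clusters, and clusters need no oversampling.

Several questions remain. Our constants are very large, for example $C_1=1.2\times10^{11}$. We have not tried to optimize them, and we know only that $C_1$ must be at least 2. The scheme of Theorem 2 is efficient, but we do not know how to sample efficiently from the distribution in Lemma 3, on which Theorem 1 relies. Finally, the lower bound in Theorem 2 concerns real-valued signals. Binary labelings inherit all our upper bounds, but on particular graphs they may be easier to learn.

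## Appendix: Proof of Lemma 3

Let $\mathbb E_0$ denote expectation when the $x_i$ are independent and uniform in $A_i$. Define a $t\times t$ matrix $X$ and a vector $\rho$ by
$$X_{ij}=\sqrt{|A_i|}\,F_{x_ij},\qquad\rho_i=\sqrt{|A_i|}\,r(x_i).$$
The rows of $[X\ \rho]$ are independent. They have mean zero because $\Phi^TF=0$ and $\Phi^Tr=0$. The matrix $B_S$ is invertible exactly when $I+X$ is, and in that case $B_S^{-1}r_S=(I+X)^{-1}\rho$.

Draw $S$ with probability proportional to $\det(I+X)^2$. This distribution does not depend on $r$, and we show below that its normalizing constant is positive.

For $J\subseteq\{1,\dots,t\}$, let $d_J=\det X_{JJ}$, with $d_\emptyset=1$. For $j\in J$, let $d_{J,j}$ be the same determinant with column $j$ replaced by $\rho_J$. By multilinearity, $\det(I+X)=\sum_Jd_J$. Likewise, the determinant of $I+X$ with column $j$ replaced by $\rho$ is $\sum_{J\ni j}d_{J,j}$.

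A term indexed by $J$ depends only on the rows of $[X\ \rho]$ in $J$, and it is linear in each of them. Terms with different index sets are therefore orthogonal under $\mathbb E_0$. Put
$$\alpha=\sum_J\mathbb E_0\,d_J^2,\qquad\beta=\sum_J\sum_{j\in J}\mathbb E_0\,d_{J,j}^2.$$
Then $\mathbb E_0\det(I+X)^2=\alpha\ge1$, and Cramer's rule gives
$$\mathbb E\|(I+X)^{-1}\rho\|^2\le\beta/\alpha.$$

It remains to bound $\beta$. For each $J$, let $z_J\in\mathbb R^t$ have entries $d_{J,i}$ for $i\in J$ and zero elsewhere. For $j\notin J$, the formula for a bordered determinant gives
$$d_{J\cup\{j\},\,j}=\rho_j\,d_J-\sum_{i\in J}X_{ji}\,d_{J,i}=\sqrt{|A_j|}\;\big(d_J\,r-Fz_J\big)(x_j).$$
Both $d_J$ and $z_J$ are independent of $x_j$. Averaging over $x_j$ and summing over $j\notin J$, we obtain
$$\sum_{j\notin J}\mathbb E_0\,d_{J\cup\{j\},\,j}^2\le\mathbb E_0\|d_J\,r_Y-F_Yz_J\|^2\le2\|r_Y\|^2\,\mathbb E_0\,d_J^2+\tfrac12\,\mathbb E_0\|z_J\|^2.$$
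Summing over $J$ yields $\beta\le2\|r_Y\|^2\alpha+\beta/2$. Hence $\beta/\alpha\le4\|r_Y\|^2$. ∎
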